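# Consistency of Sample Eigenspaces for Random Vectors with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** When independent, identically distributed random vectors have infinite variance, the eigenvectors of their uncentered sample covariance matrix may or may not settle down. This paper gives necessary and sufficient conditions for the span of the $k$ leading eigenvectors to converge to a given subspace, in probability and almost surely. We assume that tail probabilities dominate truncated second moments, uniformly over the one dimensional marginals. Regular variation is not required. We also prove a conjecture of Meerschaert and Scheffler: in the generalized domain of attraction of a full operator stable law, the eigenvectors recover the whole spectral decomposition, whatever the number of tail indices. This convergence is almost sure, with rate exponents that cannot be improved in general. When the limit has no normal component, we obtain a limit law for the error.

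*AMS subject classifications:* 62H25, 60F15, 60E07, 62G32.

*Key words and phrases:* heavy tails; sample eigenspaces; operator stable laws; integral test; leverage.

## 1. INTRODUCTION

A random vector with heavy tails need not be equally heavy in every direction. A portfolio, for instance, can have lighter tails than any of its assets if their largest movements cancel. The sample covariance matrix is a natural tool for finding such structure. Its eigenvectors have been studied in heavy tailed models by Heiny and Mikosch [6], Janssen *et al.* [7], and Kokoszka *et al.* [9], among others.

The closest work to ours is that of Meerschaert and Scheffler [12]; see also [14, Section 10.4]. They consider vectors attracted to an operator stable law without normal component, so that the space splits into $p$ components with different tail indices. Their main theorem [12, Theorem 3] states that the sample eigenvectors recover the heaviest and the lightest component in probability, and hence all components when $p\le3$. They conjecture that the restriction on $p$ is unnecessary. We know of no later proof.

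An example shows what can go wrong outside a domain of attraction. Suppose that $X$ takes values in $\mathbb R^3$ and that its large values make small angles with a plane $H$. At some sample sizes two observations outweigh all the others, and the two leading eigenvectors then span nearly the same plane as this pair. If the two observations are almost parallel, their plane may be far from $H$, even though each of them is close to $H$. Thus consistency depends on the geometry of pairs of observations.

In this paper we determine exactly when the leading $k$ dimensional eigenspace is weakly or strongly consistent, for every law that satisfies a one-sided heavy tail condition (Theorem 4). The condition covers all the laws in the main theorem of [12], and the answer is a test on $k$ independent observations. For $k=1$ the almost sure test is a variant of Erickson's test [5] for random walks, which builds on Kesten [8]; see also López Hernández and Wade [10] on limiting directions of random walks. We further prove the conjecture of [12] in an almost sure form with rates, allowing a normal component (Theorems 1 and 2). Without a normal component we also find the limit law of the error (Theorem 3).

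Section 4 applies these results to two models. The first shows that the rate exponents are attained. The second is a version of the example above, for which we compute the exact threshold for strong consistency.

## 2. RESULTS

Throughout, $X,X_1,X_2,\dots$ are i.i.d. on $\mathbb R^d$, and their law $\mu$ is not concentrated on a proper linear subspace. Let
$$M_n=X_1X_1'+\cdots+X_nX_n'$$
have eigenvalues $\lambda_{n1}\ge\cdots\ge\lambda_{nd}$ and measurably chosen orthonormal eigenvectors $\theta_{n1},\dots,\theta_{nd}$. We list the heaviest directions first, reversing the order of [12]. Put $H_{nk}=\operatorname{span}\{\theta_{n1},\dots,\theta_{nk}\}$. Write $P_H$ for the orthogonal projection onto $H$. For subspaces of equal dimension let
$$\operatorname{dist}(G,H)=\|P_G-P_H\|=\|P_GP_{H^\perp}\|.$$

A law is *full* if it is not concentrated on an affine hyperplane. The vector $X$ is in the generalized domain of attraction of a full operator stable vector $Y$ if
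$$A_n(X_1+\cdots+X_n)+c_n\Rightarrow Y \tag{2.1}$$
for some matrices $A_n$ and vectors $c_n$. Let $a_1>\cdots>a_p\ge1/2$ be the real parts of the eigenvalues of an exponent of $Y$.

We use two known facts. The first is the spectral decomposition of Meerschaert [11]; see also [12, Section 3] and [14, Section 8.3]. After changing the norming and replacing $Y$ by an invertible linear image, there is an orthogonal decomposition $\mathbb R^d=V_1\oplus\cdots\oplus V_p$ such that each $A_n$ is invertible, commutes with each $\pi_j=P_{V_j}$, and satisfies
$$\|A_n\pi_j\|=n^{-a_j+o(1)},\qquad \|A_n^{-1}\pi_j\|=n^{a_j+o(1)}. \tag{2.2}$$
We always choose the norming in this way. Second, if $Y$ has no normal component, then by [13] (see [12, (3.2)])
$$A_nM_nA_n'\Rightarrow W, \tag{2.3}$$
where $W$ is almost surely positive definite.

Our hypotheses are expressed through the truncated second moment
$$g(\theta)=\mathbb E\min\{\langle X,\theta\rangle^2,1\}.$$

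**(C1)** There are an orthogonal decomposition $\mathbb R^d=V_1\oplus\cdots\oplus V_p$ and numbers $0<\alpha_1<\cdots<\alpha_p\le2$ such that, for each $j$, $\log g(\theta)/\log\|\theta\|\to\alpha_j$ as $\theta\to0$ in $V_j\setminus\{0\}$.

**(C2)** There is a constant $K\ge1$ such that $g(\theta)\le K\,\mathbb P(|\langle X,\theta\rangle|>1)$ for all $\theta\in\mathbb R^d$.

Condition (C1) places no restriction on the dependence between the components $\pi_jX$. If $V_j$ is a line, the requirement on $V_j$ holds as soon as $\mathbb P(\|\pi_jX\|>t)=t^{-\alpha_j+o(1)}$. Condition (C2) does not require tail indices to exist at all.

**THEOREM 1.** *If (2.1) holds with $Y$ full, then (C1) holds for the spectral decomposition, with $\alpha_j=1/a_j$. If $Y$ has no normal component, then (C2) holds as well.*

Under (C1) put $a_j=1/\alpha_j$, $\pi_j=P_{V_j}$, $k_0=0$, and $k_j=\dim(V_1\oplus\cdots\oplus V_j)$. Let $\pi_{nj}$ be the orthogonal projection onto $\operatorname{span}\{\theta_{nr}:k_{j-1}<r\le k_j\}$.

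**THEOREM 2.** *Assume (C1), with $p$ arbitrary. Almost surely, for every $\varepsilon>0$ and all large $n$,*
$$\|\pi_i\pi_{nj}\|\le n^{-|a_i-a_j|+\varepsilon},\qquad 1\le i,j\le p. \tag{2.4}$$
*In particular $\pi_{nj}\to\pi_j$ almost surely for every $j$. Moreover $2\log n/\log\lambda_{nr}\to\alpha_j$ almost surely for $k_{j-1}<r\le k_j$.*

Theorems 1 and 2 contain the conjecture of [12]. For $p=2$, the corresponding rate in probability was noted in [12, Section 5].

To describe the error more closely, fix $j<p$ and let $H=V_1\oplus\cdots\oplus V_j$ and $L=H^\perp$. Subscripts $H,L$ denote blocks of a matrix. By Theorem 2, almost surely for large $n$,
$$H_{nk_j}=\{x+T_nx:x\in H\}$$
for a linear map $T_n:H\to L$, and $T_n\to0$. Set $T_n=0$ when no such map exists.

**THEOREM 3.** *Suppose (2.1) holds with $Y$ full and without normal component. Let $A_{nH},A_{nL}$ be the restrictions of $A_n$ to $H,L$. Then, jointly for $j=1,\dots,p-1$,*
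$$A_{nL}T_nA_{nH}^{-1}\Rightarrow W_{LH}W_{HH}^{-1}.$$

We come to the main result. Fix $1\le k<d$. If $X_1,\dots,X_k$ are linearly independent, let $S$ be their span and $\sigma$ the smallest positive eigenvalue of $M_k$. Define
$$Q=M_k+\sigma P_{S^\perp},\qquad N=\left(\int\min\{x'Q^{-1}x,1\}\,\mu(dx)\right)^{-1}. \tag{2.5}$$
Thus $Q$ is obtained from $M_k$ by raising its zero eigenvalues to $\sigma$. Roughly, $N$ is the number of further observations that $X_1,\dots,X_k$ can outweigh.

Given a $k$ dimensional subspace $H$ and $\varepsilon>0$, let $N(\varepsilon)=N$ if $X_1,\dots,X_k$ are linearly independent and $\operatorname{dist}(S,H)>\varepsilon$. Otherwise let $N(\varepsilon)=0$.

**THEOREM 4.** *Assume (C2), and let $H$ be any subspace of dimension $k$.*

(a) *$H_{nk}\to H$ in probability if and only if*
$$\lim_{t\to\infty}t^k\,\mathbb P(N(\varepsilon)>t)=0\quad\text{for every }\varepsilon>0. \tag{2.6}$$

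(b) *$H_{nk}\to H$ almost surely if and only if*
$$\mathbb E\,N(\varepsilon)^k<\infty\quad\text{for every }\varepsilon>0. \tag{2.7}$$

*When either convergence holds, $\lambda_{n,k+1}/\lambda_{nk}\to0$ in the same sense. The necessity of (2.6) and (2.7) does not require (C2).*

Section 5 shows that (C2) cannot be omitted from the sufficiency part.

## 3. PROOFS

Write $[n]=\{1,\dots,n\}$ and $M_J=\sum_{i\in J}X_iX_i'$. Symmetric matrices are ordered as quadratic forms, and $M^+$ is the Moore–Penrose inverse. Positive constants $c,C$ may change from line to line.

The function $g$ is even, continuous, positive away from zero, and nondecreasing along rays. By Minkowski's inequality, $\sqrt g$ is subadditive.

*Proof of Theorem 1.* Since $Y$ is full, so is $X$. Define $\tilde g$ like $g$, with $\tilde X=X_1-X_2$ in place of $X$. For any full $X$ we have
$$c\,g(\theta)\le\tilde g(\theta)\le4g(\theta),\qquad\|\theta\|\le1. \tag{3.1}$$
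The upper bound follows from Minkowski's inequality. For the lower bound choose $\rho$ with $\mathbb P(\|X\|\le\rho)\ge1/2$. Restricting to $\|X_2\|\le\rho$ gives $g(\theta)/2\le2\tilde g(\theta)+2\rho^2\|\theta\|^2$. Fullness gives $\tilde g(\theta)\ge\|\theta\|^2\tilde g(\theta/\|\theta\|)\ge c\|\theta\|^2$, and (3.1) follows.

The characteristic function of the infinitely divisible vector $Y$ has no zeros. Write its squared modulus as $e^{-\Psi}$. By (2.1),
$$n\,\mathbb E\big(1-\cos\langle\tilde X,A_n'u\rangle\big)\to\Psi(u)$$
locally uniformly. Replace $u$ by $tu$ and integrate over $0\le t\le1$. The function $1-(\sin x)/x$ lies between two positive multiples of $\min\{x^2,1\}$. Also $\int_0^1\Psi(tu)\,dt$ is continuous and positive on the unit sphere, because $Y$ is full. Since $A_n\to0$, (3.1) gives
$$c\le n\,g(A_n'u)\le C\qquad\text{for }\|u\|=1,\ n\ge n_0. \tag{3.2}$$

By (2.2), $\|(A_n')^{-1}\theta\|=n^{a_j+o(1)}\|\theta\|$ uniformly in $\theta\in V_j\setminus\{0\}$. Fix $0<\varepsilon<\alpha_j$. For small $\theta$ this norm is at least one when $n=\lceil\|\theta\|^{-\alpha_j-\varepsilon}\rceil$, and at most one when $n=\lceil\|\theta\|^{-\alpha_j+\varepsilon}\rceil$. Monotonicity along rays and (3.2) yield
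$$c\|\theta\|^{\alpha_j+\varepsilon}\le g(\theta)\le C\|\theta\|^{\alpha_j-\varepsilon}.$$
This proves (C1).

Suppose now that $Y$ has no normal component, and let $\Phi$ be its Lévy measure. Since $Y$ is in its own domain of attraction, [12, Theorem 1] shows that $\langle Y,u\rangle$ has infinite variance for each unit vector $u$. An infinitely divisible law whose Lévy measure has bounded support has finite variance. Hence $\Phi\{x:|\langle x,u\rangle|>1\}>0$.

Choose a bounded open set $O$ with $\Phi(O)>0$ and with closure inside $\{x:|\langle x,u\rangle|>1\}$. Then $|\langle x,v\rangle|>1$ on $O$ for all $v$ near $u$. By the standard criteria for triangular arrays, $n\mathbb P(A_nX\in\cdot)\to\Phi$ vaguely away from zero, so $\liminf n\mathbb P(A_nX\in O)>0$. Compactness of the sphere gives, after enlarging $n_0$,
$$n\,\mathbb P(|\langle X,A_n'u\rangle|>1)\ge c\qquad\text{for }\|u\|\ge1,\ n\ge n_0.$$

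Given $\theta\ne0$, take the first $n\ge n_0$ with $\|(A_n')^{-1}\theta\|\ge1$. Then $\mathbb P(|\langle X,\theta\rangle|>1)\ge c/n$. If $n>n_0$, (3.2) gives $g(\theta)\le C/(n-1)$. If $n=n_0$, use $g(\theta)\le1$. This proves (C2). ∎

For a nonnegative definite matrix $M$, define the leverage of $x$ and its mean by
$$\ell(x,M)=x'(M+xx')^+x,\qquad\psi(M)=\int\ell(x,M)\,\mu(dx).$$
If $M$ is invertible, then $\ell=q/(1+q)$ with $q=x'M^{-1}x$. In general $\ell(x,M+t\,\mathrm{Id})\uparrow\ell(x,M)$ as $t\downarrow0$. Hence $0\le\ell\le1$, and $\ell$ and $\psi$ are nonincreasing in $M$. The exchangeability step in the next proof is well known; see, for example, Mourtada [15, Section 2.2].

**LEMMA 1.** *For all $n\ge1$ and $u>0$ we have $\mathbb P(\psi(M_n)\ge u)\le2^{1-nu/(2d)}$. Consequently $\mathbb E\,\psi(M_n)^r\le C_rn^{-r}$ for every $r>0$.*

*Proof.* We may assume $u\le1$. Put $b=\lfloor2d/u\rfloor$. The variables $X_i'M_{b+1}^+X_i$, $i\le b+1$, are identically distributed and sum to the rank of $M_{b+1}$. Therefore $\mathbb E\,\psi(M_b)\le d/(b+1)$, and $\mathbb P(\psi(M_b)\ge u)\le1/2$.

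Choose $\lfloor n/b\rfloor$ disjoint sets $J\subset[n]$ of size $b$. If $\psi(M_n)\ge u$, then $\psi(M_J)\ge u$ for each of them. Independence gives the tail bound, and integration gives the moments. ∎

The next lemma shows that components with different indices cannot cancel, however they depend on each other.

**LEMMA 2.** *Assume (C1) and put $\tau(\theta)=\max_j\|\pi_j\theta\|^{\alpha_j}$. For every $\varepsilon>0$ there is $c>0$ such that $g(\theta)\ge c\min\{1,\tau(\theta)^{1+\varepsilon}\}$ for all $\theta$.*

*Proof.* The function $g$ is bounded away from zero outside each neighborhood of the origin. So it suffices to rule out a sequence of nonzero $\theta_m\to0$ with $g(\theta_m)\le\tau_m^{1+\varepsilon}$, where $\tau_m=\tau(\theta_m)<1$.

Write $\|\pi_j\theta_m\|^{\alpha_j}=\tau_m^{y_{mj}}$. Along a subsequence, $y_{mj}\to y_j\in[1,\infty]$ for all $j$, and $\min_jy_j=1$. Since the $\alpha_j$ are distinct, we can choose $0<t<\varepsilon/2$ so that the finite numbers among $z_j=y_j+t\alpha_j$ are distinct. By (C1),
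$$g(\tau_m^t\pi_j\theta_m)=\tau_m^{z_j+o(1)}$$
if $z_j<\infty$. If $z_j=\infty$, the left side is eventually smaller than any fixed power of $\tau_m$.

One of these $p$ terms therefore dominates all the others. Subadditivity of $\sqrt g$ gives
$$g(\theta_m)\ge g(\tau_m^t\theta_m)=\tau_m^{\min_jz_j+o(1)}.$$
Since $\min_jz_j\le1+2t<1+\varepsilon$, this is a contradiction. ∎

*Proof of Theorem 2.* Let $D_n=\sum_jn^{a_j}\pi_j$. We claim that almost surely, for every $\varepsilon>0$ and all large $n$,
$$n^{-\varepsilon}D_n^2\le M_n\le n^{\varepsilon}D_n^2. \tag{3.3}$$

Since $\mathbb P(|\langle X,u\rangle|>t)\le g(u/t)$, condition (C1) gives $\mathbb E\|\pi_jX\|^\rho<\infty$ for $0<\rho<\alpha_j$. By the strong law of large numbers,
$$\sum_{i\le n}\|\pi_jX_i\|^2\le\Big(\sum_{i\le n}\|\pi_jX_i\|^\rho\Big)^{2/\rho}=O(n^{2/\rho}).$$
Letting $\rho\uparrow\alpha_j$ along a sequence, we obtain $\operatorname{tr}(D_n^{-1}M_nD_n^{-1})\le n^{o(1)}$ almost surely. This is the upper bound in (3.3).

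Lemma 1 and the Borel–Cantelli lemma give $\psi(M_n)=O(n^{-1}\log n)$ almost surely. By the Cauchy–Schwarz inequality,
$$\langle x,\theta\rangle^2\le\ell(x,M_n)\big(\theta'M_n\theta+\langle x,\theta\rangle^2\big).$$
Thus $\theta'M_n\theta\le1$ implies $g(\theta)\le2\psi(M_n)$. Lemma 2 then gives $\tau(\theta)\le n^{-1+o(1)}$, and hence $\|D_n\theta\|\le n^{o(1)}$, uniformly over such $\theta$. By homogeneity this is the lower bound in (3.3).

The min–max principle now yields $n^{2a_j-\varepsilon}\le\lambda_{nr}\le n^{2a_j+\varepsilon}$ for $k_{j-1}<r\le k_j$. This proves the assertion about eigenvalues.

For the eigenvectors we use a form of the bound for graded matrices in Barlow and Demmel [1] and Demmel and Veselić [3]. Apply the lower bound in (3.3), and the inverse of the upper bound, to $\theta_{nr}$:
$$n^{2a_i-\varepsilon}\|\pi_i\theta_{nr}\|^2\le\theta_{nr}'M_n\theta_{nr}=\lambda_{nr}\le n^{2a_j+\varepsilon},$$
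$$n^{-2a_i-\varepsilon}\|\pi_i\theta_{nr}\|^2\le\theta_{nr}'M_n^{-1}\theta_{nr}=\lambda_{nr}^{-1}\le n^{-2a_j+\varepsilon}.$$
Together these give $\|\pi_i\theta_{nr}\|\le n^{-|a_i-a_j|+\varepsilon}$. Summing over $r$ proves (2.4), since $\varepsilon$ is arbitrary. Finally,
$$\pi_{nj}-\pi_j=\sum_{i\ne j}(\pi_i\pi_{nj}-\pi_j\pi_{ni})\to0.\qquad∎$$

*Proof of Theorem 3.* With probability tending to one, the graph of $T_n$ is invariant under $M=M_n$. This means that
$$M_{LH}+M_{LL}T_n=T_n(M_{HH}+M_{HL}T_n).$$
Put $W^n=A_nM_nA_n'$ and $F_n=(A_{nL}')^{-1}T_nA_{nH}'$. Multiplying by $A_{nL}$ on the left and by $A_{nH}'$ on the right gives
$$W^n_{LH}+W^n_{LL}F_n=(A_{nL}T_nA_{nH}^{-1})(W^n_{HH}+W^n_{HL}F_n).$$
By (2.2), $\|F_n\|\le n^{a_{j+1}-a_j+o(1)}\|T_n\|\to0$ almost surely. Since $W_{HH}$ is almost surely invertible, (2.3) and continuous mapping prove the result, for all $j$ at once. ∎

We turn to Theorem 4. The letters $I,I'$ always denote sets of $k$ indices. Let $v_I=\|\bigwedge_{i\in I}X_i\|^2$ be the Gram determinant of $(X_i)_{i\in I}$. Define $S_I,\sigma_I,Q_I,N_I$ and $N_I(\varepsilon)$ from these vectors as in Section 2, and put $q_I(x)=x'Q_I^{-1}x$ when $v_I>0$.

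The eigenvalues of the exterior power $\Lambda^kM$ are the products of $k$ eigenvalues of $M$ with distinct indices. The Cauchy–Binet formula reads
$$\Lambda^kM_J=\sum_{I\subset J}v_I\,\Lambda^kP_{S_I},\qquad\operatorname{tr}\Lambda^kM_J=\sum_{I\subset J}v_I, \tag{3.4}$$
where terms with $v_I=0$ are omitted. If $M\ge0$ and the vectors $X_i$, $i\in I$, lie in its range, then
$$v_I\le\|\Lambda^kM\|\prod_{i\in I}X_i'M^+X_i. \tag{3.5}$$
To see this, write $X_i=M^{1/2}y_i$ with $y_i$ in the range of $M$, and apply Hadamard's inequality to the $y_i$.

**LEMMA 3.** *Let $I\subset J$ and $v_I>0$, and put $Z=\sum_{i\in J\setminus I}q_I(X_i)$.*

(i) *If $G$ is spanned by $k$ leading eigenvectors of $M_J$, then $\operatorname{dist}(G,S_I)\le\sqrt Z$.*

(ii) *If $Z<1$, then $v_{I'}<v_I$ for every other $I'\subset J$.*

(iii) *$\sum_{I'\subset J}v_{I'}\ge(1+Z)v_I$.*

*Proof.* Since $xx'\le q_I(x)Q_I$, we have $M_{J\setminus I}\le ZQ_I$. So $u'M_Ju\le Z\sigma_I$ for unit vectors $u\perp S_I$, and the $(k+1)$st eigenvalue of $M_J$ is at most $Z\sigma_I$. For a unit vector $u\perp G$ it follows that
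$$\sigma_I\|P_{S_I}u\|^2\le u'M_Iu\le u'M_Ju\le Z\sigma_I.$$
This proves (i).

Next, $\|\Lambda^kQ_I\|=v_I$, and $q_I(X_i)\le1$ for $i\in I$ because $X_iX_i'\le Q_I$. If $Z<1$ and $I'\ne I$, then (3.5) with $M=Q_I$ gives $v_{I'}\le Zv_I$. This proves (ii).

For (iii), choose orthonormal coordinates in which $M_I=\operatorname{diag}(s_1,\dots,s_k,0,\dots,0)$ and $s_k=\sigma_I$. The principal minor of $M_I+xx'$ on $\{1,\dots,k\}$ equals $v_I(1+\sum_{r\le k}x_r^2/s_r)$. For $r>k$, the principal minor on $\{1,\dots,k-1,r\}$ equals $v_Ix_r^2/\sigma_I$. The other principal minors are nonnegative, so
$$\operatorname{tr}\Lambda^k(M_I+xx')\ge v_I(1+q_I(x)).$$
Take $x=X_i$ with $i\in J\setminus I$. By (3.4), the sets $I'$ with $I'\setminus I=\{i\}$ contribute at least $v_Iq_I(X_i)$ to the sum in (iii). Now sum over $i$ and add $v_I$. ∎

*Proof of Theorem 4: necessity.* We may assume $0<\varepsilon<1$. Put $\delta=\varepsilon^2/8$. Suppose that $N_I(\varepsilon)>2n/\delta$, and let $F$ be a set of at most $n$ indices disjoint from $I$. Since $\delta<1$, Markov's inequality applied to $\sum_{i\in F}\min\{q_I(X_i),1\}$ gives
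$$\mathbb P\Big(\sum_{i\in F}q_I(X_i)\le\delta\ \Big|\ X_i,\ i\in I\Big)\ge1-\frac n{\delta N_I}\ge\frac12. \tag{3.6}$$

For a set $J$ of $n$ indices, let $\mathcal G(J)$ be the event that some $I\subset J$ satisfies
$$N_I(\varepsilon)>2n/\delta\quad\text{and}\quad\sum_{i\in J\setminus I}q_I(X_i)\le\delta.$$
By Lemma 3(ii), at most one $I$ can do so. Hence (3.6) yields
$$\mathbb P(\mathcal G(J))\ge\frac12\binom nk\mathbb P(N(\varepsilon)>2n/\delta). \tag{3.7}$$
On $\mathcal G([n])$, Lemma 3(i) gives $\operatorname{dist}(H_{nk},H)>\varepsilon/2$. If $H_{nk}\to H$ in probability, the right side of (3.7) therefore tends to zero. This proves (2.6).

Now suppose that $\mathbb E\,N(\varepsilon)^k=\infty$. The events $\mathcal G_m=\mathcal G([2^{m+1}]\setminus[2^m])$ are independent, and by (3.7) their probabilities have infinite sum. So almost surely infinitely many of them occur.

Let $\mathcal G_m^*$ be the event that $\mathcal G_m$ occurs and that its unique set $I$ also satisfies $\sum_{i\le2^m}q_I(X_i)\le\delta$. By (3.6), on $\mathcal G_m$ the conditional probability of $\mathcal G_m^*$ given $(X_i)_{i>2^m}$ is at least $1/2$.

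We now use the Feller–Chung argument (see [2]). The event that $m$ is the last index in $[m_0,m_1]$ for which $\mathcal G_m$ occurs depends only on $(X_i)_{i>2^m}$. Summing over these disjoint events gives
$$\mathbb P\Big(\bigcup_{m=m_0}^{m_1}\mathcal G_m^*\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{m=m_0}^{m_1}\mathcal G_m\Big).$$
Let $m_1\to\infty$ and then $m_0\to\infty$. With probability at least $1/2$, infinitely many $\mathcal G_m^*$ occur. On $\mathcal G_m^*$, Lemma 3(i) gives
$$\operatorname{dist}(H_{2^{m+1},k},H)>\varepsilon-\sqrt{2\delta}=\varepsilon/2.$$
So $H_{nk}$ does not converge to $H$ almost surely. ∎

For sufficiency we must show that many small observations cannot together carry the eigenspace away from $H$. This is where (C2) is used.

**LEMMA 4.** *Assume (C2) and put $s=1-1/(2K)$. For $I\subset[2n]$ let*
$$U_I=k+\sum_{i\in[2n]\setminus I}\ell\big(X_i,M_{[n]\setminus(I\cup\{i\})}\big)^s.$$
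*Then $U_I$ is independent of $(X_i)_{i\in I}$, and each moment of $U_I$ is bounded uniformly in $n$ and $I$.*

*Proof.* Independence is clear. Fix $\theta\ne0$, put $\xi=\langle X,\theta\rangle^2$, and let
$$h(x)=\mathbb E\min\{\xi,x\}=\int_0^x\mathbb P(\xi>y)\,dy.$$
Condition (C2) at $\theta/\sqrt x$ says that $h(x)\le Kx\,\mathbb P(\xi>x)$. So $(\log h)'(x)\ge1/(Kx)$ almost everywhere, and $h(x)\le x^{1/K}g(\theta)$ for $x\le1$. Since $\mathbb P(\xi>x)\le h(x)/x$,
$$\mathbb E\min\{\xi,1\}^s=\int_0^1sx^{s-1}\mathbb P(\xi>x)\,dx\le2Kg(\theta).$$

If $M$ is positive definite, write $x'M^{-1}x=\sum_{i\le d}\langle x,u_i\rangle^2$. Then $\ell(x,M)^s\le\sum_i\min\{\langle x,u_i\rangle^2,1\}^s$ and $g(u_i)\le2\psi(M)$. Hence
$$\mathbb E\,\ell(X,M)^s\le4Kd\,\psi(M). \tag{3.8}$$
By monotone convergence, (3.8) holds for all $M\ge0$.

Let $r$ be a positive integer. Since $U_I\le2n$, we may assume $n\ge2(k+r)$. Expand $(U_I-k)^r$, and consider a term whose distinct indices form a set $J$ of size $j\le r$. Because $\ell\le1$ and $\ell$ is nonincreasing in $M$, this term is at most
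$$\prod_{i\in J}\ell\big(X_i,M_{[n]\setminus(I\cup J)}\big)^s.$$
The matrix here contains at least $n/2$ observations, and given this matrix the factors are independent. By (3.8) and Lemma 1 the product has expectation at most $Cn^{-j}$. There are at most $Cn^j$ terms with $j$ distinct indices, and the lemma follows. ∎

*Proof of Theorem 4: sufficiency.* For $I\subset[m]$ put
$$w_{Im}=v_I/\operatorname{tr}\Lambda^kM_m,$$
with $0/0=0$. These are the volume sampling weights of Deshpande *et al.* [4]. Almost surely they sum to one for all large $m$, since the observations eventually span $\mathbb R^d$. Fix $\varepsilon,\delta>0$ and let
$$\omega_m=\sum_{I\subset[m]:\,N_I(\varepsilon)>0}w_{Im}$$
be the total weight of the sets whose span is more than $\varepsilon$ from $H$. We show that for $n\ge2k$, with $C$ independent of $n$,
$$\mathbb P\Big(\max_{n\le m\le2n}\omega_m>\delta\Big)\le\frac Cn\int_0^nt^k\,\mathbb P(N(\varepsilon)>t)\,dt. \tag{3.9}$$

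Suppose that $\omega_m>\delta$ for some $m\in[n,2n]$. Let $I$ give the largest term of $\omega_m$, and put $Z_I=\sum_{i\in[n]\setminus I}q_I(X_i)$. Lemma 3(iii) gives $w_{Im}\le(1+Z_I)^{-1}$. By (3.5) and the monotonicity of $\ell$,
$$\sum_{I'\subset[m]}w_{I'm}^s\le\Big(\sum_{i\le m}\ell(X_i,M_{[m]\setminus\{i\}})^s\Big)^k\le U_I^k.$$
Therefore
$$\delta<\omega_m\le w_{Im}^{1-s}\sum_{I'\subset[m]}w_{I'm}^s\le(1+Z_I)^{-(1-s)}U_I^k.$$
So the event in (3.9) implies that some $I\subset[2n]$ satisfies
$$N_I(\varepsilon)>0\quad\text{and}\quad1+Z_I\le(U_I^k/\delta)^{1/(1-s)}. \tag{3.10}$$

Now fix $I$ and condition on $(X_i)_{i\in I}$, with $N_I(\varepsilon)>0$. The variables $\min\{q_I(X_i),1\}$, $i\in[n]\setminus I$, are independent and lie in $[0,1]$. Their sum has mean $b\ge n/(2N_I)$. By Chernoff's bound, $Z_I\le b/2$ has conditional probability at most $e^{-b/8}$. Hence
$$\mathbb E\big[(1+Z_I)^{-2k-2}\mid X_i,\ i\in I\big]\le e^{-b/8}+(2/b)^{2k+2}\le C(N_I/n)^{2k+2}.$$
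Apply Markov's inequality with exponent $k+1$ to $(U_I^k/\delta)^{1/(1-s)}/(1+Z_I)$, followed by the Cauchy–Schwarz inequality and Lemma 4. This shows that the conditional probability of (3.10) is at most $C\min\{1,N_I/n\}^{k+1}$.

Summing over $I\subset[2n]$, the left side of (3.9) is at most
$$Cn^k\,\mathbb E\min\{1,N(\varepsilon)/n\}^{k+1}=\frac{C(k+1)}n\int_0^nt^k\,\mathbb P(N(\varepsilon)>t)\,dt.$$
This proves (3.9).

Under (2.6) the right side of (3.9) tends to zero, so $\omega_m\to0$ in probability. The sum of the right side over $n=2,4,8,\dots$ is at most
$$C\int_0^\infty t^{k-1}\mathbb P(N(\varepsilon)>t)\,dt.$$
Under (2.7) this is finite, so $\omega_m\to0$ almost surely by the Borel–Cantelli lemma.

We have $\|\Lambda^kP_G-\Lambda^kP_H\|\le\min\{1,k\operatorname{dist}(G,H)\}$. So (3.4) gives, for large $m$,
$$\Big\|\frac{\Lambda^kM_m}{\operatorname{tr}\Lambda^kM_m}-\Lambda^kP_H\Big\|\le k\varepsilon+\omega_m.$$
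Since $\varepsilon$ is arbitrary,
$$\Lambda^kM_m/\operatorname{tr}\Lambda^kM_m\to\Lambda^kP_H \tag{3.11}$$
in probability under (2.6), and almost surely under (2.7).

The limit in (3.11) is a projection of rank one. Hence the ratio of the second to the first eigenvalue of $\Lambda^kM_m$, which equals $\lambda_{m,k+1}/\lambda_{mk}$, tends to zero. Also the leading eigenprojection $\Lambda^kP_{H_{mk}}$ tends to $\Lambda^kP_H$. The map $G\mapsto\Lambda^kP_G$ is continuous and injective on the compact Grassmann manifold, so $H_{mk}\to H$. ∎

## 4. APPLICATION TO TWO MODELS

We first show that the exponents in (2.4) are attained. Let $a_1>\cdots>a_d>1/2$ and $f(r)=(r^{a_1},\dots,r^{a_d})'$. Take $X=f(R)$, where $\mathbb P(R>r)=1/r$ for $r\ge1$.

With $A_n=\operatorname{diag}(n^{-a_i})$ we have $A_nX=f(R/n)$, and $n\mathbb P(R/n\in dr)=r^{-2}dr$ for $r\ge1/n$. Also $\int_0^1\|f(r)\|^2r^{-2}dr<\infty$. The criteria for triangular arrays give (2.1), with $Y$ full and without normal component, and (2.3) with
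$$W=\sum_mf(r_m)f(r_m)'.$$
Here $r_1>r_2>\cdots$ are the points of a Poisson process with intensity $r^{-2}dr$, and the $V_j$ are the coordinate axes.

All minors of the generalized Vandermonde array $(r_m^{a_i})$ are positive. By Cauchy–Binet, so are all minors of $W$. Cramer's rule then shows that no entry of $W_{LH}W_{HH}^{-1}$ vanishes. Write $T_n^{(k)}$ for the map with graph $H_{nk}$. By Theorem 3, $n^{a_l-a_i}(T_n^{(k)})_{il}$ has an almost surely nonzero limit in law whenever $l\le k<i$.

Since $\theta_{nj}$ lies in $H_{nj}$ and is orthogonal to $H_{n,j-1}$, its coordinates satisfy
$$\theta_{nj}^{(i)}=\sum_{l\le j}(T_n^{(j)})_{il}\,\theta_{nj}^{(l)}\quad(i>j),\qquad\theta_{nj}^{(i)}=-\sum_{l\ge j}(T_n^{(j-1)})_{li}\,\theta_{nj}^{(l)}\quad(i<j).$$
As $|\theta_{nj}^{(j)}|\to1$, the term $l=j$ dominates each sum. Thus, for every $i\ne j$, $n^{|a_i-a_j|}\|\pi_i\pi_{nj}\|$ converges in law to an almost surely positive limit.

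In the second model all directions have the same tail index, so the spectral decomposition approach gives no information. Let $0<\alpha<2$ and $\beta>0$, and put
$$X=R\,\big(\cos\Theta,\ \sin\Theta,\ \zeta(\log R)^{-\beta}\big)'.$$
Here $R,\Theta,\zeta$ are independent, $\mathbb P(R>r)=(r/e)^{-\alpha}$ for $r\ge e$, the angle $\Theta$ is uniform, and $\zeta$ is a symmetric sign. Let $H$ be the horizontal plane. We show that *$H_{n2}\to H$ in probability for every $\beta>0$, and that the convergence is almost sure if and only if*
$$\beta>\frac1{1+2\alpha}. \tag{4.1}$$

Each marginal of $X$ has the law of $a\xi_1+b\xi_2$, where $\xi_1=R\cos\Theta$ and $\xi_2=\zeta R(\log R)^{-\beta}$. Both variables have regularly varying tails of index $-\alpha$, so each satisfies (C2) by Karamata's theorem. By the symmetry of $\zeta$,
$$\mathbb P(|a\xi_1+b\xi_2|>1)\ge\tfrac12\max\{\mathbb P(|a\xi_1|>1),\,\mathbb P(|b\xi_2|>1)\}.$$
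Together with subadditivity of $\sqrt g$, this gives (C2) for $X$.

Take $k=2$ in (2.5). The eigenspace of $Q$ for $\sigma$ has dimension at least two, so it contains a unit vector $u\in H$. Thus $\langle x,u\rangle^2/\sigma\le x'Q^{-1}x\le\|x\|^2/\sigma$, and $N\asymp1+\sigma^{\alpha/2}$, where $\asymp$ denotes equality up to constant factors.

Put $r=\min\{R_1,R_2\}$, $\eta_i=(\log R_i)^{-\beta}$, $\eta=(\log r)^{-\beta}$, and $\Delta=\Theta_2-\Theta_1$. The cross product $z=(X_1/R_1)\times(X_2/R_2)$ has vertical component $\sin\Delta$. Its horizontal component has length $h$, where
$$h^2=\eta_1^2+\eta_2^2-2\zeta_1\zeta_2\eta_1\eta_2\cos\Delta\le4\eta^2.$$
Moreover
$$\operatorname{dist}(S,H)=\frac h{\|z\|},\qquad\sigma\asymp\frac{\|X_1\times X_2\|^2}{\|X_1\|^2+\|X_2\|^2}\asymp r^2\|z\|^2.$$

Condition on $R_1,R_2$. If $\operatorname{dist}(S,H)>\varepsilon$, then $|\sin\Delta|\le\|z\|\le2\eta/\varepsilon$. So this event has probability at most $C_\varepsilon\eta$, and on it $N\le C_\varepsilon(1+(r\eta)^\alpha)$. Conversely, with probability at least $c\eta$ we have $|\sin\Delta|\le\eta$ and $\zeta_1\zeta_2\cos\Delta\le0$. Then $h\ge\eta$, so $\operatorname{dist}(S,H)\ge1/\sqrt2$ and $N\ge c(r\eta)^\alpha$.

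The density of $r$ is proportional to $r^{-2\alpha-1}$. It follows that $t^2\mathbb P(N(\varepsilon)>t)=O((\log t)^{-\beta})$, which gives (2.6). It also follows that (2.7) is equivalent to
$$\int_e^\infty(\log r)^{-\beta(1+2\alpha)}\,\frac{dr}r<\infty,$$
which is (4.1).

The threshold depends on the joint law. Replace the third coordinate of $X$ by an independent copy. Consider the event that the horizontal part of $X_1$ and the vertical part of $X_2$ exceed $t$ in length, while the other two parts stay below a fixed large constant. Its probability is at least $ct^{-2\alpha}(\log t)^{-\alpha\beta}$. For large $t$ it implies $\sigma\ge t^2/2$ and $N(1/2)\ge ct^\alpha$. Hence (2.7) fails when $\alpha\beta\le1$.

For $1/(1+2\alpha)<\beta\le1/\alpha$, we therefore have two laws with the same projections on $H$ and on $H^\perp$, and $H_{n2}$ is strongly consistent for exactly one of them.

## 5. REMARKS

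If $X$ is full, Theorem 2 also holds for the centered matrix $\sum_{i\le n}(X_i-\bar X_n)(X_i-\bar X_n)'$, where $\bar X_n$ is the sample mean. This matrix lies between $\frac12\sum_{i\le n/2}(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})'$ and $M_n$. By (3.1), $X_1-X_2$ satisfies (C1). So (3.3) holds for the centered matrix, and the rest of the proof is unchanged.

Under (C2), consistency does not depend on the units or the coordinate system. If $H_{nk}\to H$ in probability or almost surely, then (3.11) holds in the same sense. Multiplying by $\Lambda^kA$ and its transpose shows that the leading eigenspace of the data $AX_i$ converges to $AH$, for every invertible $A$. Principal components of finite variance data do not have this property in general.

For $k=1$ we have $N=\|X_1\|^2/h(\|X_1\|^2)$, where $h(x)=\mathbb E\min\{\|X\|^2,x\}$. This is the form of the integrand in Erickson's test [5]. For $k\ge2$, the matrix $Q$ accounts for the angles between the observations as well as their lengths.

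Finally, (C2) cannot be replaced in Theorem 4 by infinite variance in every direction. Let $X$ be spherically symmetric in $\mathbb R^3$ with $\mathbb P(\|X\|>r)=r^{-2}$ for $r\ge1$, and take $k=2$. Since $\sigma\le\min\{\|X_1\|^2,\|X_2\|^2\}$, we have $\mathbb P(\sigma>x)\le x^{-2}$. Also $\mathbb E\min\{\langle X,u\rangle^2,x\}\asymp\log x$ for unit vectors $u$ and large $x$, so $N\le C(1+\sigma/\log(2+\sigma))$. Hence $\mathbb EN^2<\infty$, and (2.6) and (2.7) hold for every plane $H$. Yet $H_{n2}$ is uniformly distributed. For laws that fail (C2), we have the necessary conditions of Theorem 4 and the sufficient condition of Theorem 2, but no complete criterion.
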